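\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\C{\mathbb{C}}
\def\la{\lambda}
\def\Sp{\mathbb{S}}
\def\Q{\mathcal{Q}}
\def\R{\mathcal{R}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the conditioning of minimal bases and of the decoupling of singular matrix pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unitary transformations reduce a singular pencil to block triangular form, but non-unitary ones are needed to decouple the diagonal blocks. We bound the conditioning of this step in terms of a distance to degeneracy. Let a singular pencil have norm at most $1$, and suppose that no perturbation smaller than $\delta\le 1$ increases the nullity of the block Toeplitz matrices associated with its minimal indices. Then its right singular, regular and left singular parts can be separated with condition numbers polynomial in $1/\delta$. The singular parts can be split further into indecomposable blocks with condition numbers $(2/\delta)^{O(\log(s+1))}$, where $s$ counts the distinct right and left minimal indices. These bounds depend neither on the size of the pencil nor on its regular part. We deduce that such a pencil has a minimal basis whose normalized columns are uniformly independent on the Riemann sphere, and we estimate the distance to degeneracy, up to a fixed power, by singular values. We also prove an analogue of Davies' conjecture: every singular $m\times n$ pencil of norm at most $1$ is within $\epsilon\le1$ of a pencil of the same normal rank that splits into indecomposable blocks with condition numbers polynomial in $(m+n)/\epsilon$.
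\end{abstract}

\textbf{Keywords:} Singular pencil, minimal basis, root polynomial, Kronecker form, condition number, generalized Sylvester equation

\textbf{MSC:} 15A12, 15A21, 15A22, 15A24, 65F15, 65F35

\section{Introduction}

The Kronecker form writes a matrix pencil
\[
L(\la)=L_0+\la L_1\in\C[\la]^{m\times n}
\]
as a direct sum of a regular pencil and of singular blocks, one for each minimal index \cite{Gan}. The sizes of these blocks can be found with unitary transformations, by the staircase algorithm \cite{BeeV88,vd79}. Noferini and Van Dooren \cite{NV} showed how to continue from there to a \emph{minimal basis} \cite{For75} and a maximal set of \emph{root polynomials} \cite{DopN}. Their method decouples the staircase form by a non-unitary equivalence $S^{-1}L(\la)T$, and the error level to be expected in it is set by the conditioning of $S$ and $T$ \cite[Section 6.1]{NV}.

This raises a question about the problem itself, whatever the algorithm: which singular pencils can be decoupled by well conditioned transformations? For a matrix with distinct eigenvalues there is a classical sufficient condition. Wilkinson \cite{Wil72} proved that if the matrix is far from having a multiple eigenvalue then its spectral projectors are of moderate size, and Demmel \cite{Dem87} found the same link between conditioning and distance to ill-posedness in many other problems. Moreover, every matrix is close to one with well conditioned eigenvectors, as conjectured by Davies \cite{Dav} and proved by Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}. Related results for regular pencils are in \cite{Dem83,DDS}.

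Less is known in the singular case. The generalized Sylvester equations that perform the decoupling always have solutions \cite{BerT,Gan}. Demmel and K{\aa}gstr\"om \cite{DK} gave perturbation bounds in which norms of such solutions, and singular values of Sylvester operators, appear as parameters. The distance to a different Kronecker structure has been estimated by means of eigenvalues of augmented pencils \cite{Bol}, and bounded from below by singular values of the tangent map of the orbit \cite{EEK} or of block Toeplitz matrices \cite{VD}. We are not aware of a result that bounds the decoupling transformations in terms of this distance. One obstacle is that the reduction to the Kronecker form itself obeys no polynomial bound: an $a\times(a+1)$ pencil at distance of order $1/a$ from any other structure can require a condition number $2^a$ (Example \ref{ex:block}).

We show that this growth is confined to the normalization of the individual blocks. Let $\|L\|\le 1$, and suppose that no perturbation smaller than $\delta\le1$ increases the nullity of one of the Toeplitz matrices associated with the minimal indices of $L(\la)$. Then the right singular, regular and left singular parts can be separated with condition numbers at most $(2/\delta)^c$, where $c$ is an absolute constant (Theorem \ref{th:runs}). The singular parts can be split into blocks, each equivalent to one Kronecker block, with condition numbers at most $(2/\delta)^{c\log_2(s+1)}$, where $s$ counts the distinct right and left minimal indices (Theorem \ref{th:main}). Nothing is assumed on the regular part, which is left in one piece. The main idea is to regard a block Toeplitz matrix as a Sylvester operator between $L(\la)$ and a canonical Kronecker block, and to replace the latter by a diagonal block of $L(\la)$ itself. This does not change the rank, but the smallest nonzero singular value now measures the distance to a drop in rank, up to a fixed power (Theorem \ref{th:estimate}).

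The paper is organized in the following way. Section \ref{Sec:Background} fixes the notation and defines the distance that we use. In Section \ref{Sec:Separation} we introduce the Sylvester operator and show that it is controlled by the null vectors of a pencil at finitely many points. Section \ref{Sec:Extraction} contains the central estimates. In Section \ref{Sec:Decoupling} we prove the decoupling theorems, apply them to minimal bases and root polynomials, and obtain the analogue of Davies' conjecture. Section \ref{Sec:Numerics} explains how to estimate the distance and gives examples that mark the limits of the results. Section \ref{Sec:Conclusion} collects some final remarks.

\section{Background and definitions}\label{Sec:Background}

\subsection{Blocks, Toeplitz matrices and triangular forms}

For a constant matrix $X$ we denote by $\|X\|$ the spectral norm, by $X^\dagger$ the Moore--Penrose inverse, and by $\kappa(X)$ the condition number. Matrices with no rows or no columns are allowed. The coefficients of a pencil $A$ are always called $A_0,A_1$, and its size is $m_A\times n_A$. Let $\Sp$ be the unit sphere of $\C^2$. For $z=(z_0,z_1)\in\Sp$ we set
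\[
L[z]:=z_0L_0+z_1L_1,\qquad z^\perp:=(-\bar z_1,\bar z_0),\qquad \|L\|:=\max_{z\in\Sp}\|L[z]\|.
\]
A \emph{rotation} replaces $(L_0,L_1)$ by $(L[z],L[z^\perp])$. It preserves the norm and the minimal indices, and it moves the point $z$ to $\la=0$.

The right Kronecker block of index $a\ge0$ is the $a\times(a+1)$ pencil
\[
K_a(\la):=\begin{bmatrix}I_a&0\end{bmatrix}-\la\begin{bmatrix}0&I_a\end{bmatrix}.
\]

\begin{definition}
A \emph{right block} of index $a$ is a pencil $S K_a T^{-1}$ with $S,T$ constant and invertible; its transpose is a \emph{left block}. A pencil $A$ is a \emph{right pencil} if $A[z]$ has full row rank for all $z\in\Sp$, that is, if its Kronecker form has only right blocks. It is \emph{$\delta$-surjective} if in addition $\|A[z]^\dagger\|\le 1/\delta$ for all $z\in\Sp$.
\end{definition}

For instance, if $a\ge1$ the tridiagonal matrix $K_a[z]K_a[z]^*$ has smallest eigenvalue $1-2|z_0z_1|\cos\frac{\pi}{a+1}\ge(a+1)^{-2}$, so that
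\begin{equation}\label{eq:Ka}
K_a \text{ is } (a+1)^{-1}\text{-surjective}.
\end{equation}

For $a\ge1$, multiplication by $L(\la)$ on polynomial vectors of degree less than $a$ is represented by
\[
\hat T_a(L):=\begin{bmatrix}L_1&&\\ L_0&\ddots&\\ &\ddots&L_1\\ &&L_0\end{bmatrix}\in\C^{m(a+1)\times na}.
\]
Its right nullity is $\mu_a(L)=\sum_i\max(a-\epsilon_i,0)$, where the $\epsilon_i$ are the right minimal indices; see \cite[Theorem 3.1]{NV} and the references given there. We set $\mu_0:=0$. If $\hat T_a(L)$ is surjective then so is each $L[z]$, by evaluation. Together with the formula for $\mu_a$, this shows that
\begin{itemize}
\item $\hat T_a(L)$ is injective if and only if $L$ has no right minimal index smaller than $a$;
\item $\hat T_a(L)$ is surjective if and only if $L$ is a right pencil with no minimal index larger than $a$.
\end{itemize}
In particular, an $a\times(a+1)$ pencil $B$ is a right block if and only if the square matrix $\hat T_a(B)$ is invertible.

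By taking QR factorizations of the two matrices that bring $L$ to Kronecker form, we find unitary $U,V$ such that $U^*LV$ is block upper triangular with the following diagonal blocks, in this order: right blocks of nondecreasing index, one regular pencil $R$, and left blocks of nonincreasing index. We call this a \emph{triangular form} of $L$. A \emph{run} is the principal subpencil determined by some consecutive diagonal blocks. By construction, a run is equivalent to the direct sum of its diagonal blocks.

\subsection{The distance to a larger null space}

\begin{definition}\label{def:radius}
For $a\ge0$ let
\[
\delta_a(L):=\inf\{\|\Delta\| \;|\; \Delta \text{ is a pencil and } \mu_a(L+\Delta)>\mu_a(L)\},
\]
with $\inf\emptyset=\infty$. The \emph{radius} $\delta(L)$ of a singular pencil is the minimum of $\delta_a(L)$ over its right minimal indices $a$ and of $\delta_b(L^T)$ over its left minimal indices $b$.
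\end{definition}

Small perturbations cannot increase a nullity, so the radius of every singular pencil is positive, whether or not its structure is generic. The next lemma passes it on to subpencils.

\begin{lemma}\label{lem:inherit}
Let $a\ge1$.
\begin{enumerate}
\item Let $L$ be block upper triangular with diagonal blocks $A,M,D$, where $\hat T_a(A)$ is surjective and $\hat T_a(D)$ is injective ($A$ or $D$ may be absent). Then $\mu_a(L)=\mu_a(A)+\mu_a(M)$ and $\delta_a(M)\ge\delta_a(L)$.
\item If $\hat T_a(M)$ is surjective and $\delta_a(M)\ge\delta$, then $M$ is $\delta$-surjective.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to permutations, $\hat T_a(L)$ is block upper triangular with diagonal blocks $\hat T_a(A)$, $\hat T_a(M)$, $\hat T_a(D)$. This gives the formula for $\mu_a(L)$. The formula stays valid when $M$ is perturbed, and item 1 follows. If item 2 failed, then $M[z]+E$ would not have full row rank for some $z$ and some $\|E\|<\delta$. The pencil $\Delta=(\bar z_0+\la\bar z_1)E$ has norm $\|E\|$ and $\hat T_a(M+\Delta)$ is not surjective, which contradicts $\delta_a(M)\ge\delta$.
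\end{proof}

From now on $0<\delta\le1$. The letter $c$ denotes positive absolute constants, not always the same, and
\[
f\lesssim g \quad\text{means}\quad f\le (2/\delta)^c\,g .
\]
In particular, this notation never hides a dependence on the size of a matrix.

\section{Null vectors and the separation of two pencils}\label{Sec:Separation}

The kernels of the matrices $A[z]$ span the whole space when $A$ is a right pencil. We start with a quantitative form of this fact. Its proof adapts the classical maximum principle argument by which a negative line bundle has no holomorphic sections. Let $\Pi_A(z)$ be the orthogonal projector onto $\ker A[z]$.

\begin{lemma}\label{lem:sample}
There are a set $\Q\subset\Sp$ of $\nu\lesssim1$ points and a number $1\le\kappa_0\lesssim1$, both depending only on $\delta$, with the following property. If $A$ is $(\delta/2)$-surjective and $\|A\|\le2$, then every matrix $X$ with $n_A$ columns satisfies
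\begin{equation}\label{eq:sample}
\|X\|\le\kappa_0\max_{q\in\Q}\|X\Pi_A(q)\|.
\end{equation}
In particular, if such an $A$ is a right block of index $a$, then $a+1\le\nu$.
\end{lemma}
\begin{proof}
Dividing $A$ by $2$, we may assume that $\|A\|\le1$ and that $A$ is $\theta$-surjective with $\theta=\delta/4$. For a row vector $y$ put $w(z):=yA[z]^\dagger$, so that
\begin{equation}\label{eq:split}
y=w(z)A[z]+y\Pi_A(z).
\end{equation}
Let $\omega$ and $\xi$ be the maxima over $\Sp$ of $\|w(z)\|$ and $\|y\Pi_A(z)\|$. After a rotation, $\omega=\|yA_0^\dagger\|$. On the disc $|\la|\le\theta/2$, the function $G(\la):=A_0^\dagger(I+\la A_1A_0^\dagger)^{-1}$ is an analytic right inverse of $A(\la)$ with norm at most $2/\theta$. Taking $z=(1,\la)/\sqrt{1+|\la|^2}$ in \eqref{eq:split}, we get
\[
yG(\la)=(1+|\la|^2)^{-1/2}\,w(z)+y\Pi_A(z)G(\la).
\]
By the maximum principle,
\[
\omega=\|yG(0)\|\le(1+\theta^2/4)^{-1/2}\omega+2\xi/\theta\le(1-\theta^2/10)\,\omega+2\xi/\theta .
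\]
Thus $\omega\le20\theta^{-3}\xi$, and $\|y\|\le21\theta^{-3}\xi$ by \eqref{eq:split}. Applying this to $y=u^*X$ for unit vectors $u$ gives $\|X\|\le21\theta^{-3}\max_z\|X\Pi_A(z)\|$. Next,
\[
\|(I-\Pi_A(q))\Pi_A(z)\|=\|A[q]^\dagger(A[q]-A[z])\Pi_A(z)\|\le\|q-z\|/\theta ,
\]
so $\|X\Pi_A(z)\|\le\|X\Pi_A(q)\|+\|X\|\,\|q-z\|/\theta$. Let $\Q$ be a $(\theta^4/42)$-net of $\Sp$ with $O(\theta^{-12})$ points. Then \eqref{eq:sample} holds with $\kappa_0=42\theta^{-3}$. Finally, \eqref{eq:sample} implies that the $\nu$ kernels span $\C^{n_A}$, and for a right block each of them has dimension one.
\end{proof}

We fix $\Q$, $\nu$ and $\kappa_0$, and set $\gamma:=1/(\kappa_0\nu)$, so that $1\ge\gamma\gtrsim1$.

\begin{definition}
For two pencils $D,A$ and $Y\in\C^{n_D\times m_A}$, let
\[
\R_{D,A}(Y):=D_1YA_0-D_0YA_1,\qquad \sep(D,A):=\inf_{\|Y\|=1}\|\R_{D,A}(Y)\| .
\]
\end{definition}

Direct calculations show that $\R_{D,A}$ does not change when the same rotation is applied to $D$ and $A$, and that
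\begin{equation}\label{eq:intertwine}
D(\la)\,(YA_0)-(D_0Y)\,A(\la)=\la\,\R_{D,A}(Y).
\end{equation}
The matrix of $\R_{D,K_a}$, acting on the stacked columns of $Y$, is exactly $\hat T_a(D)$. If $B=SK_aT^{-1}$ then $\R_{D,B}(Y)=\R_{D,K_a}(YS)T^{-1}$. Hence
\begin{equation}\label{eq:rank}
\operatorname{rank}\R_{D,B}=\operatorname{rank}\hat T_a(D)\quad\text{for every right block $B$ of index $a\ge1$.}
\end{equation}

\begin{lemma}\label{lem:local}
If $A$ is $\delta$-surjective and $\|A\|\le1$, then every $Y$ with $m_A$ columns satisfies
\[
\|Y\|\lesssim\max\{\|YA[z^\perp]v\| \;|\; z\in\Sp,\ v\in\ker A[z],\ \|v\|\le1\}.
\]
\end{lemma}
\begin{proof}
We have $\|Y\|\le\|YA_0\|/\delta$. For $v\in\ker A[z]$ we have $A_0v=\alpha A[z^\perp]v$ with $|\alpha|\le1$. Now apply \eqref{eq:sample} to $X=YA_0$.
\end{proof}

All our hypotheses will be invariant under rotations. To bound $\sep(D,A)$ from below it therefore suffices to bound $\|YA_1v\|$, for unit vectors $v\in\ker A_0$, in terms of $\|\R_{D,A}(Y)\|$. The link with decoupling is the standard passage from a single Sylvester equation to a coupled one (compare \cite{Chu}).

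\begin{lemma}\label{lem:sylv}
\begin{enumerate}
\item If $\sep(D,A)>0$, then $\R_{A,D}$ has a linear right inverse of norm at most $\min(m_A,n_D)/\sep(D,A)$.
\item Let $\|A\|,\|D\|\le1$, let $A$ be $\delta$-surjective, and let $\R_{A,D}$ have a linear right inverse of norm at most $\beta$. Then for every $m_A\times n_D$ pencil $F$ the equation $A(\la)X-WD(\la)=F(\la)$ has a constant solution, linear in $F$, with $\|X\|,\|W\|\le(1+2\beta)\|F\|/\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity $\tr(X\R_{D,A}(Y))=-\tr(\R_{A,D}(X)Y)$ shows that $-\R_{A,D}$ is the transpose of $\R_{D,A}$. Let $k=\min(m_A,n_D)$. For the Frobenius norm, $\R_{D,A}$ is bounded below by $\sep(D,A)/\sqrt k$. So $\R_{A,D}$ is surjective, and its pseudoinverse has norm at most $\sqrt k/\sep(D,A)$. Returning to the spectral norm costs another factor $\sqrt k$. For item 2, solve $\R_{A,D}(Y)=F_1-A_1A_0^\dagger F_0$ and take $X=A_0^\dagger F_0+YD_0$ and $W=A_0Y$.
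\end{proof}

\begin{lemma}\label{lem:BB}
Let $B$ be a $\delta$-surjective right block of index $a\ge1$ with $\|B\|\le1$. Then $\R_{B,B}$ is bijective and $\sep(B,B)\gtrsim1$.
\end{lemma}
\begin{proof}
Bijectivity follows from \eqref{eq:rank}. Let $E=\R_{B,B}(Y)$, let $v$ be a unit vector spanning $\ker B_0$, and let $y=YB_1v$. Since $B_0y=-Ev$, we have $\|(I-vv^*)y\|\le\|E\|/\delta$. From $B_0B_0^\dagger=I$ and $B_0^\dagger B_0=I-vv^*$ we obtain
\[
\tr(B_0^\dagger E)=\tr(B_1Y)-\tr((I-vv^*)YB_1)=v^*y ,
\]
so $|v^*y|\le a\|E\|/\delta$. As $a<\nu$, it follows that $\|y\|\lesssim\|E\|$, and Lemma \ref{lem:local} applies.
\end{proof}

\section{Extracting a block from a triangular pencil}\label{Sec:Extraction}

We now show that a right block on the diagonal is well separated from everything that follows it, and from everything that precedes it. In both proofs, a matrix $Y$ with a small residual allows us to move the subspaces that carry the block a long way, at the price of a small perturbation of the pencil. The radius limits how far they can go. The direction of the motion is chosen with the following lemma.

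\begin{lemma}\label{lem:ray}
Given unit vectors $f_q$ and arbitrary vectors $g_q$, $q\in\Q$, there is $\omega\in\C$ with $|\omega|=1$ such that $\|f_q+t\omega g_q\|\ge1/\nu$ for all $t\ge0$ and all $q\in\Q$.
\end{lemma}
\begin{proof}
With $\beta_q=f_q^*g_q$ we have $\|f_q+t\omega g_q\|\ge|1+t\omega\beta_q|$. Choose $\omega$ at an angle of at least $\pi/\nu$ from each nonzero $-\bar\beta_q$. Then $|1+t\omega\beta_q|\ge\sin\min(\pi/\nu,\pi/2)\ge1/\nu$.
\end{proof}

Whenever $B$ is a right block, $x_q$ denotes a unit vector spanning $\ker B[q]$.

\begin{proposition}\label{prop:first}
Let $M=\begin{bmatrix}B&C\\0&D\end{bmatrix}$, where $B$ is a right block of index $a\ge1$ and $\hat T_a(D)$ is injective. If $\|M\|\le1$ and $\delta_a(M)\ge\delta$, then $\sep(D,B)\gtrsim1$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:inherit}, $\mu_a(M)=0$ and $B$ is $\delta$-surjective. The argument has four steps.
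\begin{enumerate}
\item Suppose that $\|\Delta\|\le\delta/2$ and $(M+\Delta)Q=PB'$, where $Q$ and $P$ are constant matrices with $a+1$ and $a$ orthonormal columns. Then $\|B'\|\le2$, and we claim that $B'$ is $(\delta/2)$-surjective. Otherwise $B'+\Delta'$ loses row rank at some point for a pencil with $\|\Delta'\|<\delta/2$. The square matrix $\hat T_a(B'+\Delta')$ is then singular, so $B'+\Delta'$ has a null vector $x(\la)\ne0$ of degree less than $a$. But then $Qx(\la)$ is a null vector of $M+\Delta+P\Delta'Q^*$, which contradicts $\delta_a(M)\ge\delta$.

\item Let $Y\neq0$, $E=\R_{D,B}(Y)$ and $\rho=\|E\|$. By \eqref{eq:rank}, $\rho>0$. Let $Z$ solve $\R_{B,B}(Z)=-\R_{C,B}(Y)$, and define
\[
\tilde Y=\begin{bmatrix}Z\\Y\end{bmatrix},\quad
\tilde E=\begin{bmatrix}0\\E\end{bmatrix},\quad
T_\eta=\begin{bmatrix}I_{a+1}\\0\end{bmatrix}+\eta\tilde YB_0,\quad
S_\eta=\begin{bmatrix}I_a\\0\end{bmatrix}+\eta M_0\tilde Y .
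\]
Then $\R_{M,B}(\tilde Y)=\tilde E$, and \eqref{eq:intertwine} gives $MT_\eta-S_\eta B=\eta\la\tilde E$. By Lemma \ref{lem:ray} there is a ray $\eta=t\omega$, $t\ge0$, on which $\|T_\eta x_q\|\ge1/\nu$ for all $q\in\Q$.

\item Let $t_*=\gamma\delta/(4\rho)$. Suppose that $t\le t_*$ and $\sigma_{\min}(T_\eta)\ge\gamma/2$. Then $\Delta:=-\eta\la\tilde ET_\eta^\dagger$ has norm at most $\delta/2$, and $(M+\Delta)T_\eta=S_\eta B$. Take thin QR factorizations $T_\eta=QG$ and $S_\eta=PH$. Step 1 applies to $B'=HBG^{-1}$, and so $\ker B'[q]$ is spanned by $Gx_q$. Lemma \ref{lem:sample} for $B'$ yields
\[
\|G^{-1}\|\le\kappa_0\max_{q\in\Q}\frac1{\|Gx_q\|}\le\kappa_0\nu ,
\]
that is, $\sigma_{\min}(T_\eta)\ge\gamma$. The continuous function $t\mapsto\sigma_{\min}(T_{t\omega})$ thus takes no value in $[\gamma/2,\gamma)$ on $[0,t_*]$. It equals $1$ at $t=0$, so it is at least $\gamma$ on the whole interval, and the construction above is valid at $t=t_*$.

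\item Take $t=t_*$, a unit vector $v\in\ker B_0$, and $u=B_0^\dagger B_1v$. Then
\[
T_\eta v=\begin{bmatrix}v\\0\end{bmatrix},\qquad
T_\eta u=\begin{bmatrix}u+\eta ZB_1v\\ \eta YB_1v\end{bmatrix}.
\]
The vector $B_0'Gu=HB_1v=B_1'Gv$ has norm at most $2$. Hence $Gu$ is within $4/\delta$ of $\ker B_0'$, which is spanned by $Gv$. Multiplying by $Q$, we see that $T_\eta u$ is within $4/\delta$ of a multiple of $T_\eta v$. The lower blocks give $t_*\|YB_1v\|\le4/\delta$.
\end{enumerate}
Therefore $\|YB_1v\|\le16\rho/(\gamma\delta^2)\lesssim\rho$, and Lemma \ref{lem:local} completes the proof.
\end{proof}

\begin{proposition}\label{prop:last}
Let $M=\begin{bmatrix}A&C\\0&B\end{bmatrix}$, where $B$ is a right block of index $a\ge1$ and $\hat T_a(A)$ is surjective. If $\|M\|\le1$ and $\delta_a(M)\ge\delta$, then $\sep(B,M)\gtrsim1$.
\end{proposition}
\begin{proof}
The matrix $\hat T_a(M)$ is surjective, and $A$ and $B$ are $\delta$-surjective by Lemma \ref{lem:inherit}. We have
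\begin{equation}\label{eq:tri}
\R_{B,M}\left(\begin{bmatrix}Y&Z\end{bmatrix}\right)=\begin{bmatrix}\R_{B,A}(Y)&\;\R_{B,C}(Y)+\R_{B,B}(Z)\end{bmatrix}.
\end{equation}
In view of Lemma \ref{lem:BB}, it is enough to prove that $\sep(B,A)\gtrsim1$. Let $\|Y\|=1$, $E=\R_{B,A}(Y)$ and $\rho=\|E\|$. Here $\rho>0$, because the transpose $-\R_{A,B}$ is surjective by \eqref{eq:rank}. We may assume that
\begin{equation}\label{eq:small}
\sqrt\rho\le\gamma\delta^3/8 ,
\end{equation}
since otherwise $\rho\gtrsim1$ already.
\begin{enumerate}
\item By \eqref{eq:tri} and Lemma \ref{lem:BB} there is $\tilde Y=\begin{bmatrix}Y&Z\end{bmatrix}$ with $\|\tilde Y\|\lesssim1$ and $\R_{B,M}(\tilde Y)=\tilde E:=\begin{bmatrix}E&0\end{bmatrix}$. Put
\[
T_\eta=\begin{bmatrix}0&I_{a+1}\end{bmatrix}+\eta\tilde YM_0,\qquad
S_\eta=\begin{bmatrix}0&I_a\end{bmatrix}+\eta B_0\tilde Y ,
\]
so that $BT_\eta-S_\eta M=\eta\la\tilde E$. The vectors
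\[
w_q=\begin{bmatrix}-A[q]^\dagger C[q]x_q\\ x_q\end{bmatrix}\in\ker M[q],\qquad q\in\Q,
\]
have norm at most $2/\delta$. By Lemma \ref{lem:ray} we can fix $\eta$ with $|\eta|=\rho^{-1/2}$ and $\|T_\eta w_q\|\ge1/\nu$ for all $q$.

\item We show that $T_\eta$ and $S_\eta$ have full row rank. Since $\|B[q]T_\eta w_q\|\le2\sqrt\rho/\delta$, we can write $T_\eta w_q=\alpha_qx_q+e_q$ with $\|e_q\|\le2\sqrt\rho/\delta^2\le\gamma/4$, and then $|\alpha_q|\ge3/(4\nu)$. For a unit row vector $y$, Lemma \ref{lem:sample} gives $q$ with $|yx_q|\ge1/\kappa_0$. Thus $|yT_\eta w_q|\ge\gamma/2$ and $\|yT_\eta\|\ge\gamma\delta/4$. From $S_\eta M_0=B_0T_\eta$ it follows that $S_\eta$ has full row rank as well, with $\|S_\eta^\dagger\|\le4/(\gamma\delta^2)$.

\item Let $\Delta=\eta\la S_\eta^\dagger\tilde E$ and $M'=M+\Delta$. Then $BT_\eta=S_\eta M'$ and, by \eqref{eq:small},
\[
\|\Delta\|\le4\sqrt\rho/(\gamma\delta^2)\le\delta/2 .
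\]
The nullity $\mu_a(M)$ is the least possible for a pencil of this size. Hence $\mu_a(M')=\mu_a(M)$ and $\delta_a(M')\ge\delta/2$. The coefficients of $M'$ map $\ker T_\eta$ into $\ker S_\eta$. In orthonormal bases adapted to these subspaces, $M'$ is block upper triangular with diagonal blocks $A'$ and $B'$, where $A'$ has the size of $A$ and $B'$ is equivalent to $B$. By Lemma \ref{lem:inherit}, $\mu_a(A')=\mu_a(M')=\mu_a(A)$, so $\hat T_a(A')$ is surjective. By the same lemma, $A'$ is $(\delta/2)$-surjective.

\item Let $v\in\ker A_0$ be a unit vector and $\tilde v=\begin{bmatrix}v\\0\end{bmatrix}$. Then $\tilde v\in\ker T_\eta$, so $M_1'\tilde v$ lies in $\ker S_\eta$, and its norm is at most $2$. By step 3, and because $M_0'=M_0$, there is $u\in\ker T_\eta$ with $M_0u=M_1'\tilde v$ and $\|u\|\le4/\delta$. The equation $T_\eta u=0$ reads
\[
\begin{bmatrix}0&I_{a+1}\end{bmatrix}u+\eta\,(YA_1v+\tilde Y\Delta_1\tilde v)=0 ,
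\]
whence $\|YA_1v\|\le4\sqrt\rho/\delta+\|\tilde Y\|\,\|\Delta\|\lesssim\sqrt\rho$.
\end{enumerate}
Lemma \ref{lem:local} now gives $1=\|Y\|\lesssim\sqrt\rho$, and so $\rho\gtrsim1$.
\end{proof}

To pass from one block to an arbitrary right pencil, we cover the latter by copies of its last diagonal block.

\begin{lemma}\label{lem:cover}
Let $A$ be a right pencil in triangular form, with last diagonal block $B$ of index $a\ge1$. Suppose that $\|A\|\le1$ and $\delta_a(A)\ge\delta$. Then there are an integer $k$ and constant matrices $G,H$ of full row rank such that
\[
A(\la)\,G=H\,(I_k\otimes B(\la)),\qquad \|G\|,\|H\|,\|G^\dagger\|,\|H^\dagger\|\lesssim1 .
\]
If all the minimal indices of $A$ are equal to $a$, then $G$ and $H$ can be taken square.
\end{lemma}
\begin{proof}
Both $A$ and $B$ are $\delta$-surjective, and $a+1\le\nu$. By Proposition \ref{prop:last} and Lemma \ref{lem:sylv}, $\R_{A,B}$ has a linear right inverse of norm $\lesssim1$. For $q\in\Q$ and $v\in\ker A[q]$, use it to solve $\R_{A,B}(Y)=-A[q^\perp]vx_q^*$, and set
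\[
G_q(v):=vx_q^*+YB[q],\qquad H_q(v):=A[q]Y .
\]
These matrices are linear in $v$ and satisfy
\begin{equation}\label{eq:lift}
A\,G_q(v)=H_q(v)B,\qquad G_q(v)x_q=v,\qquad\|G_q(v)\|\lesssim\|v\| ,
\end{equation}
where the first identity is checked by evaluation at $q$ and $q^\perp$.

Let $v_{q,1},\dots,v_{q,p}$ be an orthonormal basis of $\ker A[q]$. Let $G$ and $H$ be the block rows formed by all the $G_q(v_{q,j})$ and all the $H_q(v_{q,j})$, so that $AG=H(I_{p\nu}\otimes B)$. For fixed $q$ and $i$, the $i$th columns of $G_q(v_{q,1}),\dots,G_q(v_{q,p})$ form the matrix of $v\mapsto G_q(v)e_i$, which has norm $\lesssim1$. The columns of $G$ fall into $\nu(a+1)$ such groups, and hence $\|G\|\lesssim1$. For a row vector $y$, \eqref{eq:lift} and Lemma \ref{lem:sample} give $\|yG\|\ge\max_q\|y\Pi_A(q)\|\gtrsim\|y\|$. The identity $A_0G=H(I\otimes B_0)$ then implies $\|H\|\le\|G\|/\delta$ and $\|yH\|\ge\|yA_0G\|\gtrsim\|y\|$.

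Suppose now that all the indices equal $a$. Fix $z\in\Q$ and keep only the $p$ blocks with $q=z$. The new matrices $G$ and $H$ are square, and only the lower bound for $\|yG\|$ needs a new proof. First, a solution of $AG'=H'B$ with $G'x_z=0$ must vanish. Indeed, we can write $G'=YB[z]$; evaluation at $z$ and $z^\perp$ gives $H'=A[z]Y$ and $\R_{A,B}(Y)=0$; and $\R_{A,B}$ is injective by \eqref{eq:rank}. Consequently, for $q\in\Q$ and $v\in\ker A[q]$,
\[
G_q(v)=G_z(v'),\qquad\text{where } v'=G_q(v)x_z\in\ker A[z],\quad\|v'\|\lesssim\|v\| .
\]
If $\alpha$ is the coordinate vector of $v'$ in the basis $v_{z,j}$, this shows that $v=G(\alpha\otimes x_q)$. Thus $|yv|\lesssim\|yG\|\,\|v\|$, and Lemma \ref{lem:sample} gives $\|y\|\lesssim\|yG\|$.
\end{proof}

\begin{theorem}\label{th:sylvester}
Let $M=\begin{bmatrix}A&C\\0&D\end{bmatrix}$, where $A$ is a right pencil with largest minimal index $a\ge1$, and $D$ is any pencil with no right minimal index smaller than $a$. Suppose that $\|M\|\le1$ and $\delta_a(M)\ge\delta$. Then for every $m_A\times n_D$ pencil $F$ there are constant matrices $X,W$ with
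\[
A(\la)X-WD(\la)=F(\la),\qquad \|X\|,\|W\|\le(2/\delta)^c\,\|F\| .
\]
\end{theorem}
\begin{proof}
After a unitary equivalence, $A$ is in triangular form with last diagonal block $B$ of index $a$. By Lemma \ref{lem:inherit}, $A$ is $\delta$-surjective, Lemma \ref{lem:cover} applies to $A$, and Proposition \ref{prop:first} applies to the trailing subpencil with diagonal blocks $B$ and $D$. By Lemma \ref{lem:sylv}, $\R_{B,D}$ has a linear right inverse $\mathcal G$ of norm $\lesssim1$. We can write
\[
e_i^T\mathcal G(E)=\sum_{j=1}^a e_j^TE\,\Gamma_{ij},\qquad i=1,\dots,a+1,
\]
with matrices $\|\Gamma_{ij}\|\lesssim1$. Applying $\mathcal G$ to each of $k$ stacked blocks gives a right inverse $\mathcal G_k$ of $\R_{I_k\otimes B,D}$, namely
\[
\mathcal G_k(E)=\sum_{i,j}(I_k\otimes e_ie_j^T)\,E\,\Gamma_{ij}.
\]
The sum has $a(a+1)\le\nu^2$ terms, so $\|\mathcal G_k\|\lesssim1$ for every $k$. With $G,H$ as in Lemma \ref{lem:cover} we have $\R_{A,D}(GY)=H\,\R_{I_k\otimes B,D}(Y)$. Hence $E\mapsto G\,\mathcal G_k(H^\dagger E)$ is a right inverse of $\R_{A,D}$ with norm $\lesssim1$, and item 2 of Lemma \ref{lem:sylv} concludes the proof.
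\end{proof}

\section{Decoupling, minimal bases and root polynomials}\label{Sec:Decoupling}

\subsection{Decoupling a singular pencil}

Theorem \ref{th:sylvester} allows us to cut a triangular form between any two diagonal blocks. As in \cite[Lemma 4.1]{NV}, the transformations are unit upper triangular and leave the diagonal blocks unchanged.

\begin{theorem}\label{th:runs}
Let $L$ be a singular pencil in triangular form, with $\|L\|\le1$ and $\delta(L)\ge\delta$. Partition its diagonal blocks into $k\ge2$ runs. Then there are unit upper triangular $S,T$ such that $S^{-1}LT$ is the direct sum of these runs and
\[
\|S^{\pm1}\|,\ \|T^{\pm1}\|\le(2/\delta)^{c\log_2k}.
\]
In particular, the right singular, regular and left singular parts of $L$ can be separated with $\kappa(S),\kappa(T)\le(2/\delta)^c$.
\end{theorem}
\begin{proof}
Consider any run $M=\begin{bmatrix}A&C\\0&D\end{bmatrix}$, cut between two diagonal blocks. Suppose first that the block just before the cut is a right block, of index $a$. If $a=0$ then $A$ and $C$ have no rows, and there is nothing to eliminate. Otherwise $\hat T_a$ is surjective for all the diagonal blocks of $L$ before the cut, and injective for all those after it. So $\delta_a(M)\ge\delta$ by Lemma \ref{lem:inherit}, and Theorem \ref{th:sylvester} with $F=-C$ gives
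\[
\begin{bmatrix}I&-W\\0&I\end{bmatrix}M\begin{bmatrix}I&X\\0&I\end{bmatrix}=A\oplus D,\qquad\|X\|,\|W\|\lesssim1 .
\]
In the remaining case the block just after the cut is a left block. Transposing and reversing the order of the blocks brings us back to the first case.

Now split the $k$ given runs into two groups of $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ consecutive runs, eliminate the coupling, and repeat within each group. The groups are still runs of $L$, so the same $\delta$ serves at every level. The transformations at one level form a direct sum, and this sum and its inverse have norm $\lesssim1$. There are $\lceil\log_2k\rceil$ levels.
\end{proof}

\begin{theorem}\label{th:main}
Let $L$ be a singular pencil with $\|L\|\le1$ and $\delta(L)\ge\delta$, where $0<\delta\le1$. Let $s$ be the number of its distinct right minimal indices plus the number of its distinct left minimal indices. Then there are invertible $S,T$ such that
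\begin{equation}\label{eq:main}
S^{-1}L(\la)T=\bigoplus_a\bigl(I_{p_a}\otimes B^{(a)}(\la)\bigr)\;\oplus\;R(\la)\;\oplus\;\bigoplus_b\bigl(I_{p'_b}\otimes\tilde B^{(b)}(\la)\bigr),
\end{equation}
where $B^{(a)}$ is a right block of index $a$, $R$ is regular, $\tilde B^{(b)}$ is a left block of index $b$, and
\[
\|S^{\pm1}\|,\ \|T^{\pm1}\|\le(2/\delta)^{c\log_2(s+1)} .
\]
Moreover $s\le(2/\delta)^c$, so these norms are also at most $\exp(c\log^2(2/\delta))$.
\end{theorem}
\begin{proof}
Reduce $L$ to triangular form and group together the right blocks of equal index, and likewise the left blocks. With $R$ this gives at most $s+1$ runs, which we separate by Theorem \ref{th:runs}. A run of right blocks of index $0$ has no rows and needs no further work. A run of right blocks of index $a\ge1$ has $\delta_a\ge\delta$ by Lemma \ref{lem:inherit}, and the square matrices of Lemma \ref{lem:cover} bring it to the form $I_{p_a}\otimes B^{(a)}$. Left blocks are treated by transposition. This last stage is a direct sum and costs one more factor $(2/\delta)^c$. Finally, every minimal index is smaller than $\nu$ by Lemmas \ref{lem:inherit} and \ref{lem:sample}, so $s\le2\nu$.
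\end{proof}

\subsection{Well conditioned minimal bases and root polynomials}

A polynomial matrix $N(\la)$ is a minimal basis if and only if $N(\la_0)$ has full column rank for all $\la_0\in\C\cup\{\infty\}$, where $N(\infty)$ stands for the highest column degree coefficient matrix \cite{For75}. Root polynomials $r_1,\dots,r_g$ at $\la_0$ are $\la_0$-independent if $\begin{bmatrix}N(\la_0)&r_1(\la_0)&\cdots&r_g(\la_0)\end{bmatrix}$ has full column rank, where $N$ is a right minimal basis; we refer to \cite[Definition 2.2]{NV} for orders and maximal sets. Theorem \ref{th:main} makes both rank conditions quantitative.

\begin{definition}
A constant matrix of full column rank is \emph{$\chi$-conditioned} if, once its columns are scaled to unit length, all its singular values lie in $[1/\chi,\chi]$.
\end{definition}

\begin{corollary}\label{cor:bases}
Under the assumptions of Theorem \ref{th:main}, and with $\chi=(2/\delta)^{c\log_2(s+1)}$, the pencil $L$ has a right minimal basis $N(\la)$ such that:
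\begin{enumerate}
\item $N(\la_0)$ is $\chi$-conditioned for all $\la_0\in\C\cup\{\infty\}$;
\item at each finite eigenvalue $\la_0$ there is a maximal set of root polynomials for which $\begin{bmatrix}N(\la_0)&r_1(\la_0)&\cdots&r_g(\la_0)\end{bmatrix}$ is $\chi$-conditioned.
\end{enumerate}
\end{corollary}
\begin{proof}
Take a null vector of least degree for each right block in \eqref{eq:main}. Take also a maximal set $v_1,\dots,v_g$ for $R$ at $\la_0$, listed by nonincreasing order. Adding to $v_j$ a constant combination of $v_1,\dots,v_{j-1}$ cannot lower its order, and by maximality it cannot raise it. By the Gram--Schmidt process we may thus assume that the $v_j(\la_0)$ are orthonormal. Pad all these vectors with zeros and multiply them by $T$. This gives a minimal basis and a maximal set for $L$ \cite[Section 5.1]{NV}. Each matrix in the statement is $T$ times a matrix with nonzero orthogonal columns, and hence it is $\kappa(T)$-conditioned.
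\end{proof}

The first item extends to polynomial matrices, for which $\mu_a(P)$ again denotes the dimension of the space of polynomial null vectors of degree less than $a$. The transfer of perturbations from a linearization to the polynomial follows the strategy of \cite{DLPVD}. We include the short argument in order to keep the bound independent of the size.

\begin{theorem}\label{th:poly}
Let $P(\la)=\sum_{i=0}^dP_i\la^i\in\C[\la]^{m\times n}$, with $d\ge1$ and $\|P_i\|\le1$, have $s\ge1$ distinct right minimal indices. Suppose that $\mu_a(P')\le\mu_a(P)$ for each of these indices $a$ and each $P'$ of degree at most $d$ with $\max_i\|P_i'-P_i\|<\delta$. Then $P$ has a right minimal basis $N(\la)$ such that $N(\la_0)$ is $(2d/\delta)^{c\log_2(s+1)}$-conditioned for all $\la_0\in\C\cup\{\infty\}$.
\end{theorem}
\begin{proof}
Let $\Lambda=\begin{bmatrix}\la^{d-1}&\cdots&\la&1\end{bmatrix}^T$ and $\mathcal K=K_{d-1}\otimes I_n$. For any $m\times dn$ pencil $F$, the null vectors of $L_F:=\begin{bmatrix}F\\\mathcal K\end{bmatrix}$ are the vectors $\Lambda\otimes x$, where $x$ is a null vector of $P_F:=F(\Lambda\otimes I_n)$. So $\mu_{a+d-1}(L_F)=\mu_a(P_F)$, and $x\mapsto\Lambda\otimes x$ identifies the minimal bases. Choose $F=\begin{bmatrix}\la P_d+P_{d-1}&P_{d-2}&\cdots&P_0\end{bmatrix}$, for which $P_F=P$. We claim that
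\begin{equation}\label{eq:lin}
\delta_{a+d-1}(L_F)\ge\delta/(2d)^c\quad\text{for each right minimal index $a$ of $P$.}
\end{equation}
This is clear if $d=1$. If $d\ge2$, apply \eqref{eq:Ka} and Lemmas \ref{lem:sylv} and \ref{lem:BB} to $K_{d-1}/2$. They show that $(X,W)\mapsto K_{d-1}X-WK_{d-1}$ has a linear right inverse of norm at most $(2d)^c$. The same linear formulae, with $n\times n$ blocks in place of scalars, give a right inverse of $(X,W)\mapsto\mathcal KX-W\mathcal K$, with norm $\beta\le(2d)^c$ for a larger $c$. Let $\Delta=\begin{bmatrix}\Delta'\\\Delta''\end{bmatrix}$ be partitioned as $L_F$, with $\|\Delta\|\le1/(4\beta)$. By the contraction principle, the equation $\mathcal KX-W\mathcal K=-\Delta''(I+X)$ has a solution with $\|X\|,\|W\|\le2\beta\|\Delta\|\le1/2$. It satisfies
\[
(\mathcal K+\Delta'')(I+X)=(I+W)\mathcal K .
\]
Therefore $L_F+\Delta$ is equivalent to $L_{F'}$ with $F'=(F+\Delta')(I+X)$. The coefficients of $P_{F'}-P$ have norm at most $(2d)^c\|\Delta\|$, and \eqref{eq:lin} follows.

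We have $\|L_F\|\le4d$. Let $A$ be the run of all the right blocks in a triangular form of $L_F/(4d)$. By \eqref{eq:lin} and Lemma \ref{lem:inherit}, $\delta(A)\ge\delta/(2d)^c$. Corollary \ref{cor:bases} for $A$ gives a minimal basis $\Lambda\otimes N$ of $L_F$ with the required conditioning. The same bound holds for $N$, because a Kronecker product with a fixed nonzero vector multiplies all inner products by the same positive number.
\end{proof}

\subsection{Constructing a nearby pencil with a well conditioned decoupling}

We now drop all assumptions on the radius, and allow a small perturbation instead. The perturbation will preserve the normal rank, but it removes the eigenvalues and may change the minimal indices.

\begin{lemma}\label{lem:perturb}
Let $A$ be a $k\times(k+p)$ pencil with $p\ge1$, and let $\epsilon>0$. There is a right pencil $A'$ with at most two distinct minimal indices such that $\|A'-A\|\le\epsilon$ and $\delta(A')\ge\epsilon/(8(k+p)^2)$.
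\end{lemma}
\begin{proof}
We may assume that $k\ge1$. Write $k=ap+t$ with $0\le t<p$. For the direct sum of $p-t$ copies of $K_a$ and $t$ copies of $K_{a+1}$, the matrix $\hat T_a$ is injective and $\hat T_{a+1}$ is surjective. Choose a nonzero maximal minor of each (the first is $1$ if $a=0$), and let $f$ be their product, viewed as a polynomial in the entries of the pencil. Its degree is at most $d:=2(k+p)^2$. A pencil with $f\ne0$ is a right pencil with indices in $\{a,a+1\}$, and its nullities $\mu_a,\mu_{a+1}$ are the least possible. So its radius is at least its distance from the zero set of $f$.

Let $A'$ maximize $|f|$ on the closed ball with centre $A$ and radius $\epsilon$, and let $\phi=|f(A')|>0$. A polynomial of degree at most $d$ that is bounded by $\phi$ on the unit disc is bounded by $r^d\phi$ on the disc of radius $r\ge1$. Applying this on complex lines through $A$, we get $|f|\le3\phi$ on the ball of radius $\epsilon(1+1/d)$. For $\|\Delta\|\le\epsilon/d$, the Schwarz lemma then gives
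\[
|f(A'+\Delta)-f(A')|\le4\phi\,d\,\|\Delta\|/\epsilon .
\]
Hence $f(A'+\Delta)\neq0$ whenever $\|\Delta\|<\epsilon/(4d)$.
\end{proof}

\begin{theorem}\label{th:davies}
Let $L$ be a singular $m\times n$ pencil (in particular, any rectangular pencil) with $\|L\|\le1$, and let $0<\epsilon\le1$. There are a pencil $L'$ of the same normal rank, with $\|L'-L\|\le\epsilon$, and invertible $S,T$ such that $S^{-1}L'T$ is a direct sum of right and left blocks and
\[
\kappa(S),\ \kappa(T)\le\bigl(2(m+n)/\epsilon\bigr)^c .
\]
\end{theorem}
\begin{proof}
Write a triangular form of $L$ as $\begin{bmatrix}A&C\\0&D\end{bmatrix}$, with the right blocks in $A$ and the left blocks in $D$. Put the regular block in $A$ if there is at least one right block, and in $D$ otherwise. Then each of $A$ and $D^T$ is either absent or has more columns than rows, and the normal rank of $L$ is $m_A+n_D$. Apply Lemma \ref{lem:perturb} to $A$ and $D^T$, and keep $C$. The resulting pencil $L'$ has the same normal rank, and $\|L'-L\|\le\epsilon$.

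Write $L'/2=\begin{bmatrix}A'&C'\\0&D'\end{bmatrix}$ and take $\delta=\epsilon/(16(m+n)^2)$. Then $\|L'/2\|\le1$, the radii of $A'$ and $D'$ are at least $\delta$, and $A'$ and $D'^T$ are $\delta$-surjective by Lemma \ref{lem:inherit}. For a unit vector $v\in\ker A_0'$ we have $D_0'YA_1'v=-\R_{D',A'}(Y)v$, and so $\|YA_1'v\|\le\|\R_{D',A'}(Y)\|/\delta$. Lemma \ref{lem:local} gives $\sep(D',A')\gtrsim1$. For the present $\delta$ we have $m+n\lesssim1$, so Lemma \ref{lem:sylv} eliminates $C'$ with $\|X\|,\|W\|\lesssim1$. It remains to apply Theorem \ref{th:main} to $A'$ and $D'$, each of which has $s\le2$ and no regular part.
\end{proof}

\section{Numerical aspects}\label{Sec:Numerics}

\subsection{Estimating the radius}

Definition \ref{def:radius} is a minimization over structured perturbations of a Toeplitz matrix. Up to a fixed power, it can be replaced by one singular value of a matrix of the same size.

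\begin{theorem}\label{th:estimate}
Let $\|L\|\le1$, and let $B$ be a right block of index $a\ge1$ on the diagonal of a triangular form of $L$. Let $\sigma$ be the smallest nonzero singular value of $B_0^T\otimes L_1-B_1^T\otimes L_0$. Then
\[
\bigl(\delta_a(L)/2\bigr)^c\le\sigma\le2\,\delta_a(L).
\]
\end{theorem}
\begin{proof}
The matrix in the statement represents $\R_{L,B}$. By \eqref{eq:rank}, a perturbation $\Delta$ that increases $\mu_a(L)$ lowers its rank, and it changes the matrix by at most $2\|\Delta\|$. This proves the upper bound.

For the lower bound take $\delta=\delta_a(L)$, which is at most $\|L\|\le1$. We may assume that $L=\begin{bmatrix}A&C\\0&D\end{bmatrix}$ is in triangular form and that $B$ is the last diagonal block of $A$. Then
\[
\R_{L,B}\begin{bmatrix}Y'\\Y''\end{bmatrix}=\begin{bmatrix}\R_{A,B}(Y')+\R_{C,B}(Y'')\\\R_{D,B}(Y'')\end{bmatrix}.
\]
As in Section \ref{Sec:Extraction}, $\sep(D,B)\gtrsim1$ and $\R_{A,B}$ has a right inverse of norm $\lesssim1$. Solving first for $Y''$ and then for $Y'$, we see that each $E$ in the range of $\R_{L,B}$ has a preimage of norm $\lesssim\|E\|$. These matrices have at most $a+1\le\nu$ columns, so the same holds for the Frobenius norm. This means that $\sigma\gtrsim1$.
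\end{proof}

\subsection{Three worked out examples}

The first example shows that the blocks in Theorem \ref{th:main} cannot be required to be canonical, and that $B$ cannot be replaced by $K_a$ in Theorem \ref{th:estimate}.

\begin{example}\label{ex:block}
Let $L(\la)=\frac12K_a(\la/2)$ with $a\ge1$. Then $\|L\|\le1$, and $L$ is $1/(4a+4)$-surjective by \eqref{eq:Ka}. Any smaller perturbation leaves it a right block, so $\delta(L)\ge1/(4a+4)$. Its null space is spanned by
\[
x(\la)=\begin{bmatrix}(\la/2)^a&\cdots&\la/2&1\end{bmatrix}^T .
\]
If $S^{-1}LT=K_a$, then $T$ maps $\begin{bmatrix}\la^a&\cdots&1\end{bmatrix}^T$ to a constant multiple of $x(\la)$. So $T$ is a multiple of $\diag(2^{-a},\dots,2^{-1},1)$ and $\kappa(T)=2^a$. Moreover, setting the first entry of $x(\la)$ to zero gives a vector of degree $a-1$ that $L$ maps to $-2^{-a-1}\la^ae_1$. Thus the invertible matrix $\hat T_a(L)$ has a singular value not larger than $2^{-a-1}$.
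\end{example}

Some power of $1/\delta$ is necessary even for a single cut.

\begin{example}
For $0<\tau\le1$, the pencil
\[
L(\la)=\begin{bmatrix}\tau&-\tau\la&\la\\0&0&1\end{bmatrix}
\]
has norm at most $2$, one right minimal index equal to $1$, and one infinite eigenvalue. Every unit vector satisfies $\max(\|L_0v\|,\|L_1v\|)\ge\tau/3$, so $\tau/3\le\delta(L)\le\tau$. In any decoupling \eqref{eq:main}, the first two columns of $T$ span the same space as $e_1,e_2$. The third column $t$ satisfies $L_1t=0$, that is, $t_3=\tau t_2$. Hence $\kappa(T)\ge1/\tau\ge1/(3\delta(L))$.
\end{example}

The partial multiplicities at an eigenvalue are also determined by ranks of block Toeplitz matrices, the matrices $T_j$ of \cite[Theorem 3.3]{NV}. One might expect a counterpart of Theorem \ref{th:main} that separates the Jordan blocks of that eigenvalue when these ranks are robust. There is none.

\begin{example}\label{ex:jordan}
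In $\C^2$ let $u_1=e_1$, $u_2=e_2$, $u_3=(e_1+e_2)/\sqrt2$, and $F_i=I-\frac12u_iu_i^*$. Let $W_1,\dots,W_{6\ell}$ consist of $\ell$ consecutive copies of each of
\[
F_1,\quad\tfrac12F_1^{-1},\quad F_2,\quad\tfrac12F_2^{-1},\quad F_3,\quad\tfrac12F_3^{-1}.
\]
All these matrices have singular values $1$ and $1/2$. With $k=6\ell+1$, let $J$ be the $2k\times2k$ matrix with the $W_j$ on its first block superdiagonal and zeros elsewhere. The pencil $L=J+\la I$ has norm at most $2$ and partial multiplicities $k,k$ at $0$. After a perturbation smaller than $1/2$ it is still regular, with at most two Jordan blocks at $0$. The nullity of $T_j$ is then at most $\min(2j+2,2k)$, which is its value for $L$. So no such perturbation increases any of these nullities.

Suppose that $S^{-1}LT$ is a direct sum of two nonempty pencils. The corresponding projector $E=T(I\oplus0)T^{-1}$ commutes with $J$. It is therefore block upper triangular, with $E_{jj}W_j=W_jE_{j+1,j+1}$, and $E_{11}$ is a projector of rank one. The three matrices $F_i^{-\ell}E_{11}F_i^\ell$ occur among its diagonal blocks, so
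\[
|u_i^*E_{11}u_i^\perp|\le\xi:=2^{-\ell}\|E\|,\qquad i=1,2,3.
\]
Thus the off-diagonal entries of $E_{11}$ have modulus at most $\xi$, and its diagonal entries differ by at most $4\xi$. The discriminant of its characteristic polynomial is $1$, whence $1\le20\xi^2$. We conclude that $\kappa(T)\ge\|E\|\ge2^\ell/5$.
\end{example}

\section{Conclusions}\label{Sec:Conclusion}

We have bounded the conditioning of the decoupling of a singular pencil of norm at most $1$ in terms of its radius, with no dependence on its size. The argument has three parts:
\begin{enumerate}
\item the null vectors of a right pencil at finitely many points control the norm of any matrix acting on them;
\item if the radius is not small, each singular diagonal block of a triangular form is well separated from the blocks before it and after it;
\item a right pencil is covered, with controlled norms, by copies of its last block, which reduces each Sylvester equation to the case of one block.
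\end{enumerate}
This gave minimal bases that are well conditioned at every point, a two-sided estimate of the radius, and a version of Davies' conjecture for singular pencils.

Some questions remain open. We have not tried to optimize the absolute constant $c$, and the value that comes out of the proofs is large. Each single cut costs a fixed power of $1/\delta$, but we do not know whether the factor $\log_2(s+1)$ is needed for the complete decoupling. Finally, our results concern conditioning in exact arithmetic. It would be useful to compute transformations of this quality at the cubic cost of the method in \cite{NV}, and to analyze the rounding errors of such an algorithm.

\end{document}
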